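# How many time points does distance covariance need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance covariance of Matsui, Mikosch and Samorodnitsky compares two stochastic processes at a Poisson number of time points. We ask for which marginal laws a bounded number would be enough. For Gaussian marginals, coupled in an arbitrary way, we give a necessary and sufficient condition on the covariance functions. When it fails, one process can be a function of the other while any prescribed number of terms of the Poisson series vanish. For ergodic stationary Gaussian laws with analytic covariance we relate the question to spectral multiplicity. If the multiplicity on the $n$th Wiener chaos grows at a finite exponential rate $\gamma$, then $\gamma$ is an integer, and exactly $2\gamma$ time points are needed to decide the independence of two processes with this law.

*Keywords:* distance covariance, Gaussian process, test of independence, Wiener chaos, spectral multiplicity.

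## 1. Truncated distance covariance for processes on $[0,1]$

Let $X$ and $Y$ be non-deterministic real processes with continuous paths on $[0,1]$, defined on one probability space. For $\mathbf x\in[0,1]^k$ write $X(\mathbf x)=(X(x_1),\dots,X(x_k))$. Given a positive probability density $g$ on $\mathbb R$, put

$$
\Delta_k=\int_{[0,1]^k}\int_{\mathbb R^{2k}}\Big|\mathbb E e^{i\mathbf s\cdot X(\mathbf x)+i\mathbf t\cdot Y(\mathbf x)}-\mathbb E e^{i\mathbf s\cdot X(\mathbf x)}\,\mathbb E e^{i\mathbf t\cdot Y(\mathbf x)}\Big|^2\prod_{j=1}^k g(s_j)g(t_j)\,d\mathbf s\,d\mathbf t\,d\mathbf x .
$$

The distance covariance of [13] and its truncations are

$$
T(X,Y)=\sum_{j=1}^\infty\frac{e^{-1}}{j!}\Delta_j,\qquad T^{(k)}(X,Y)=\sum_{j=1}^k\frac{e^{-1}}{j!}\Delta_j .
$$

It is shown in [13] that $T$ vanishes exactly under independence. It is also remarked there that other summable weights will do, provided infinitely many are positive. We want to know when this proviso is needed.

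The difference of characteristic functions in $\Delta_k$ is continuous. Hence $T^{(k)}(X,Y)=0$ if and only if

$$
X(\mathbf x)\text{ and }Y(\mathbf x)\text{ are independent for every }\mathbf x\in[0,1]^k. \tag{1.1}
$$

Define the *truncation level* $\kappa(P_X,P_Y)$ as the least $k\ge1$ for which the product measure is the only coupling of $P_X$ and $P_Y$ satisfying (1.1). All couplings are admitted. In particular, Gaussian processes need not be jointly Gaussian, and stationary ones need not be jointly stationary.

The truncation level can be compared with a quantity involving one process only. Let

$$
\mathcal N_k(X)=\big\{\phi\in L^\infty(P_X):\ \mathbb E[\phi(X)\mid X(\mathbf x)]=0\text{ for all }\mathbf x\in[0,1]^k\big\}.
$$

The *order* $\operatorname{ord}(X)$ is the least $k\ge1$ with $\mathcal N_k(X)=\{0\}$. Both $\kappa$ and the order may be infinite.

Suppose that $0\ne\phi\in\mathcal N_k(X)$, and let $\psi(Y)$ be bounded, centered and non-zero. For small $\varepsilon>0$ the density $1+\varepsilon\,\phi\otimes\psi$ with respect to $P_X\otimes P_Y$ defines a dependent coupling satisfying (1.1).

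In the other direction, let $X,Y$ have finite orders $k,l$ and suppose that $T^{(k+l)}(X,Y)=0$. Then

$$
X(\mathbf x)\text{ and }Y(\mathbf y)\text{ are independent for all }\mathbf x\in[0,1]^k,\ \mathbf y\in[0,1]^l. \tag{1.2}
$$

If $Z$ is a bounded centered function of $Y(\mathbf y)$, then by (1.2) $\mathbb E[Z\mid X]$ belongs to $\mathcal N_k(X)$ and so vanishes. Thus $X$ is independent of each $Y(\mathbf y)$. Exchanging the roles of the processes and repeating the argument, we find that $X$ and $Y$ are independent. This proves the following.

**Lemma 1.1.** $\ \max\{\operatorname{ord}(X),\operatorname{ord}(Y)\}\le\kappa(P_X,P_Y)\le\operatorname{ord}(X)+\operatorname{ord}(Y)$.

**Remark 1.2.**

1. The truncation level does not depend on $g$. It is the same for the non-integrable weights of [13, Section 3].
2. We have $\operatorname{ord}(X)\le k$ if and only if every random variable which is independent of each $X(\mathbf x)$, $\mathbf x\in[0,1]^k$, is independent of $X$.
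3. Equivalently, no other law with a bounded density with respect to $P_X$ has the $k$-dimensional marginals of $X$.

Distance covariance for vectors was introduced in [17]. Versions for processes based on the $L^2$ distance between paths are studied in [12, 3, 14]. These use whole paths or a growing number of time points. Zhu and Wang [19] point out that sparsely observed curves do not in general permit a test of equality of laws.

The earlier result closest to ours is due to Föllmer, Wu and Yor [5]. Their construction of weak Brownian motions shows, in our language, that Brownian motion has infinite order. We characterize the order of every continuous Gaussian process, and we show that every finite value occurs, even among ergodic stationary processes. For processes of finite rank our criterion is essentially the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford [2], who also give a sufficient condition in Hilbert space.

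In the stationary case the question leads to ergodic theory. Girsanov [6] proved that the spectral multiplicity of an ergodic Gaussian system is either one or unbounded. Kułaga-Przymus and Parreau [11] gave a proof through the multiplicities $M_n$ of the individual chaoses, and further results are surveyed in [8]. We show that if $M_n$ grows at most exponentially, then $d^n(n+1)^{-d}\le M_n\le d^n$ for an integer $d$, and that $d$ is the order of the process. To our knowledge, both the integrality of the growth rate and its probabilistic meaning are new.

Section 2 contains the criterion. It also shows that a truncated series which stops below the order overlooks even deterministic dependence. Section 3 treats stationary processes. Section 4 covers the Brownian and fractional Brownian motions simulated in [13] and gives examples showing that the results are sharp.

## 2. Properties of the order

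### 2.1. A criterion

Let $X$ be centered Gaussian with covariance $K$ and reproducing kernel Hilbert space $\mathcal H$, and write $K_x=K(x,\cdot)$. The Hilbert tensor power $\mathcal H^{\otimes n}$ is a space of functions on $[0,1]^n$, with $f(\mathbf x)=\langle f,K_{x_1}\otimes\dots\otimes K_{x_n}\rangle$.

**Theorem 2.1.** *We have $\operatorname{ord}(X)>k$ if and only if, for some $n\ge1$, there is a non-zero symmetric $f\in\mathcal H^{\otimes n}$ which vanishes at every point with at most $k$ distinct coordinates.*

Together with Lemma 1.1, this characterizes the pairs of Gaussian marginals for which the series can be truncated.

The main task is to pass from $f$ to a *bounded* functional, because only a bounded one produces a coupling. In finite dimensions one applies a differential operator to a compactly supported function, as in Wijsman's construction of similar tests [18]. We use a Wick product and a cutoff adapted to $f$.

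Let $W$ be an isonormal process over a separable real Hilbert space. Write $I_n$ for its multiple integrals and $D$ for the Malliavin derivative; see [15]. Norms of tensors are Hilbert–Schmidt norms. Let $\mathcal A$ be the algebra of real $\psi\in\mathbb D^\infty$ such that $\|D^j\psi\|$ is bounded for each $j\ge0$.

Fix a non-zero symmetric tensor $f$ of degree $n\ge1$ and put $Q(h)=\langle f,h^{\otimes n}\rangle$. Choose a unit vector $h_0$ with $Q(h_0)\neq0$, and write $\xi=W(h_0)$. Define

$$
\mathcal A_Q=\{\psi\in\mathcal A:\ \mathbb E[\psi e^{iW(h)}]=0\text{ whenever }Q(h)=0\}.
$$

**Lemma 2.2.** *There are $\chi_R\in\mathcal A$ with $0\le\chi_R\le1$ and $\chi_R\to1$ a.s. as $R\to\infty$ which have the following property. For every $a\in\mathcal A$ and $R>0$ there are $a_\omega\in\mathcal A_Q$ such that*

$$
\|a_\omega-a\chi_R\cos(\omega\xi)\|_\infty=O(1/\omega),\qquad\omega\to\infty .
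$$

*In particular, $\mathcal A_Q\ne\{0\}$.*

*Proof.* Let $F=I_n(f)$. For $\psi\in\mathcal A+i\mathcal A$ put

$$
F\diamond\psi=\sum_{j=0}^n\frac{(-1)^j}{j!}\langle D^jF,D^j\psi\rangle ,
$$

with the inner product extended bilinearly. This is a known expression for the Wick product [7]. We claim that

$$
\mathbb E[(F\diamond\psi)e^{iW(h)}]=i^nQ(h)\,\mathbb E[\psi e^{iW(h)}]. \tag{2.1}
$$

Both sides are continuous and linear in $f$, so it suffices to take $f=v^{\otimes n}$ with $\|v\|=1$. Then $F$ is the $n$th Hermite polynomial of $W(v)$, and $F\diamond\psi=(W(v)-D_v)^n\psi$. Now $n$ Gaussian integrations by parts give (2.1).

Let $V=\sum_{j=0}^n\|D^jF\|^2$. Since $D^{n+1}F=0$, the Leibniz rule and the Cauchy–Schwarz inequality yield

$$
\|D^mV\|\le\sum_{l=0}^m\binom ml\sum_{j=0}^n\|D^{j+l}F\|\,\|D^{j+m-l}F\|\le2^mV .
$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set $\chi_R=\chi(V/R)$. By the chain rule $\chi_R\in\mathcal A$. It vanishes, with all its derivatives, outside $\{V\le2R\}$. On this set $F$ and all its derivatives are bounded.

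It follows that $F\diamond(a\chi_Re^{i\omega\xi})$ equals $e^{i\omega\xi}$ times a polynomial in $\omega$ with coefficients in $\mathcal A+i\mathcal A$. The leading term of this polynomial is $(-i\omega)^nQ(h_0)\,a\chi_R$. Hence

$$
a_\omega=\operatorname{Re}\frac{F\diamond(a\chi_Re^{i\omega\xi})}{(-i\omega)^nQ(h_0)}
$$

satisfies the stated estimate. It lies in $\mathcal A_Q$ by (2.1), because the zero set of $Q$ is invariant under $h\mapsto-h$.

Finally, by the Riemann–Lebesgue lemma,

$$
\mathbb E[Ze^{i\omega\xi}]\to0\quad\text{as }\omega\to\infty,\text{ for every integrable }Z. \tag{2.2}
$$

For $a=1$ this gives $\mathbb Ea_\omega^2\to\mathbb E\chi_R^2/2$, which is positive for large $R$. ∎

*Proof of Theorem 2.1.* Let $W$ be the isonormal process over $\mathcal H$ with $W(K_x)=X(x)$, and let

$$
\Sigma_k=\Big\{\sum_{j=1}^ks_jK_{x_j}:\ \mathbf s\in\mathbb R^k,\ \mathbf x\in[0,1]^k\Big\}.
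$$

A bounded $\phi$ belongs to $\mathcal N_k(X)$ if and only if $\mathbb E[\phi e^{iW(h)}]=0$ for all $h\in\Sigma_k$. For $h=\sum_js_jK_{x_j}$ and symmetric $f$,

$$
Q(h)=\sum_{j_1,\dots,j_n=1}^k s_{j_1}\cdots s_{j_n}f(x_{j_1},\dots,x_{j_n}).
$$

Comparing coefficients, we see that the condition on $f$ in the theorem says exactly that $Q=0$ on $\Sigma_k$.

If such an $f$ exists, then $\{0\}\ne\mathcal A_Q\subset\mathcal N_k(X)$ by Lemma 2.2. Conversely, let $0\ne\phi=\sum_nI_n(f_n)\in\mathcal N_k(X)$. For $h\in\Sigma_k$ and all real $r$,

$$
0=\mathbb E[\phi e^{irW(h)}]=e^{-r^2\|h\|^2/2}\sum_{n\ge0}(ir)^n\langle f_n,h^{\otimes n}\rangle .
$$

All coefficients of this power series vanish. Thus $f_0=0$, and any non-zero $f_n$ is as required. ∎

### 2.2. Functional dependence

The couplings used for Lemma 1.1 are small perturbations of independence. One might therefore hope that truncation misses only weak dependence. For Gaussian marginals this is never so.

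**Theorem 2.3.** *Let $P_X$ be centered Gaussian with $\operatorname{ord}(X)>k$.*

1. *For every law $P_Y$ on $C[0,1]$ there is a coupling in which $Y$ is a.s. a measurable function of $X$, and $Y$ is independent of $X(\mathbf x)$ for every $\mathbf x\in[0,1]^k$.*
2. *If $P_Y$ is also centered Gaussian with $\operatorname{ord}(Y)>k$, there is a coupling in which each process is a.s. a measurable function of the other, and $X(\mathbf x)$, $Y(\mathbf y)$ are independent for all $\mathbf x,\mathbf y\in[0,1]^k$.*

The proof borrows the Baire category form of convex integration from the theory of differential inclusions [10, 4].

*Proof.* Let $\Pi$ be the set of couplings with the independence property stated in the part under consideration. It is compact and metrizable in the weak topology. Since the marginals are fixed, approximation by bounded continuous functions shows that $\pi\mapsto\int a\otimes b\,d\pi$ is continuous on $\Pi$ for all $a\in L^2(P_X)$ and $b\in L^2(P_Y)$.

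Regard $\mathcal A$ as an algebra of functions of $X$. In part 1 let $\mathcal B=L^\infty(P_Y)$. In part 2 let $\mathcal B$ be the analog of $\mathcal A$ for $Y$. Let $\Pi_0$ consist of the members of $\Pi$ with a density with respect to $P_X\otimes P_Y$ which is bounded away from zero and lies in the algebraic tensor product $\mathcal A\otimes\mathcal B$. We identify these couplings with their densities. The product measure belongs to $\Pi_0$.

Fix $y\in[0,1]$ and put $u=\tanh Y(y)\in\mathcal B$. With an orthonormal basis $(\phi_j)$ of $L^2(P_X)$, define

$$
J(\pi)=\mathbb E_\pi\operatorname{var}_\pi(u\mid X)=\mathbb Eu^2-\sum_j\Big(\int\phi_j\otimes u\,d\pi\Big)^2 .
$$

The last expression shows that $J$ is upper semicontinuous. We claim that for each $p\in\Pi_0$ there are $p_\omega\in\Pi_0$ with

$$
p_\omega\to p\ \text{weakly},\qquad\lim_{\omega\to\infty}J(p_\omega)\le J(p)-J(p)^2/64. \tag{2.3}
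$$

Let $m=\int pu\,dP_Y\in\mathcal A$ and $v=\int p(u-m)u\,dP_Y$. These are the conditional mean and variance of $u$ given $X$, so $\mathbb Ev=J(p)$. Write $p(u-m)$ as a finite sum $\sum_ja_j\otimes b_j$ with $a_j\in\mathcal A$ and $b_j\in\mathcal B$. Its $P_Y$-integral vanishes, so we may take the $b_j$ centered.

Take $f$ from Theorem 2.1. Choose $R$ with $\mathbb E[\chi_R^2v^2]\ge\frac12\mathbb Ev^2$, and apply Lemma 2.2 to each $a_j$. Put

$$
p_\omega=p+\frac14\sum_ja_{j,\omega}\otimes b_j=p\Big[1+\frac14\chi_R\cos(\omega\xi)(u-m)\Big]+O(1/\omega),
$$

where the error is uniform. Since $|u-m|\le2$, the function $p_\omega$ is bounded away from zero for large $\omega$. The perturbation leaves the law of $X$ unchanged because the $b_j$ are centered. It leaves the law of each $(X(\mathbf x),Y)$ unchanged because $a_{j,\omega}\in\mathcal N_k(X)$. Hence $p_\omega\in\Pi_0$, and $p_\omega\to p$ weakly by (2.2).

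Under $p_\omega$ the conditional mean of $u$ given $X$ is $m+\frac14\chi_R\cos(\omega\xi)\,v+O(1/\omega)$. Using (2.2) again, we obtain

$$
J(p_\omega)\to J(p)-\tfrac1{32}\mathbb E[\chi_R^2v^2].
$$

Since $\mathbb Ev^2\ge J(p)^2$, this proves (2.3).

Now restrict $J$ to the compact set $\overline{\Pi}_0$. By semicontinuity, its points of continuity form a dense $G_\delta$ subset. Let $\pi$ be such a point. Approximating $\pi$ from $\Pi_0$ and using (2.3) along a diagonal sequence gives $J(\pi)\le J(\pi)-J(\pi)^2/64$. So $J(\pi)=0$, which means that $Y(y)$ is a function of $X$ under $\pi$.

By Baire's theorem some $\pi$ has this property for all rational $y$. Since paths are continuous, part 1 follows. In part 2 the set $\Pi_0$ is defined symmetrically in $X$ and $Y$. We may therefore intersect with the dense $G_\delta$ sets obtained by exchanging their roles. ∎

## 3. Truncated distance covariance with stationary marginals

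We now let $X$ be centered stationary Gaussian, with $K(x,y)=\int e^{i(x-y)\lambda}\sigma(d\lambda)$ for a symmetric probability measure $\sigma$. Except in Lemma 3.1, we assume that

$$
\sigma\text{ has no atoms, and }\int e^{\varepsilon|\lambda|}\sigma(d\lambda)<\infty\text{ for some }\varepsilon>0. \tag{3.1}
$$

The first condition is ergodicity. The second is analyticity of the covariance, and it serves only to pass from $[0,1]$ to $\mathbb R$. It is not needed if the time points may range over the whole line.

Let $L_1,L_2,\dots$ be iid with law $\sigma$. Write $S_n=L_1+\dots+L_n$ and $S_B=\sum_{l\in B}L_l$. Define $M_n\le\infty$ as the least $M$ such that, a.s., the conditional law of the unordered sample $\{L_1,\dots,L_n\}$ given $S_n$ is carried by at most $M$ points. Put

$$
\gamma=\sup_{n\ge1}M_n^{1/n}.
$$

The $n$th Wiener chaos is isomorphic to the symmetric part of $L^2(\sigma^n)$, and the time shift acts there as multiplication by $e^{ixS_n}$. Thus $M_n$ is the maximal spectral multiplicity of the shift on this chaos. The case $\gamma=1$ is that of simple spectrum; see [11, Section 3], which is written for discrete time.

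If $M_n<\infty$, the atoms of the conditional laws make up a symmetric Borel set $\Omega_n\subset\mathbb R^n$ with $\sigma^n(\Omega_n)=1$. At most $M_n$ unordered tuples from $\Omega_n$ have any given sum.

We need one more quantity. Let $d(\sigma)$ be the supremum of the integers $d$ for which there are an atomless probability measure $\nu$ and distinct reals $c_1,\dots,c_d$ with $\nu*\delta_{c_j}\ll\sigma$ for all $j$.

### 3.1. Lower bounds

**Lemma 3.1.** *For any $\sigma$ and any integer $1\le d\le d(\sigma)$,*

$$
\kappa(P_X,P_X)\ge2d,\qquad\operatorname{ord}(X)\ge d,\qquad M_n\ge d^n(n+1)^{-d}.
$$

*Proof.* After restricting and renormalizing $\nu$, we may assume that the measures $\nu*\delta_{c_j}$ have disjoint compact supports and bounded densities with respect to $\sigma$. Put

$$
u_l(x)=\int e^{ix\lambda}\lambda^l\,\nu(d\lambda),\qquad h_{lj}(x)=u_l(x)e^{ic_jx},\qquad 1\le l\le2d,\quad1\le j\le d .
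$$

The $h_{lj}$ belong to the complexification of $\mathcal H$. They are linearly independent on $[0,1]$, being Fourier transforms of linearly independent measures with compact support.

For $(h,h')\in\mathcal H\oplus\mathcal H$ consider the determinant of the $2d\times2d$ matrix with $l$th row

$$
\big(\langle h_{l1},h\rangle,\dots,\langle h_{ld},h\rangle,\ \langle h_{l1},h'\rangle,\dots,\langle h_{ld},h'\rangle\big).
$$

For complex $h,h'$ this matrix is arbitrary. The determinant is therefore a non-zero homogeneous polynomial in finitely many coordinates, also on the real space. Let $Q$ be its real or imaginary part, chosen to be non-zero.

Clearly $Q(h,0)=Q(0,h')=0$. Suppose that $h$ and $h'$ are both linear combinations of $K_{x_1},\dots,K_{x_{2d-1}}$. Then all columns lie in the span of the $2d-1$ vectors $(u_l(x_r))_{l\le2d}$, so again $Q(h,h')=0$.

Apply Lemma 2.2 to the isonormal process over $\mathcal H\oplus\mathcal H$ given by two independent copies of $X$, and take $0\ne\phi\in\mathcal A_Q$. For small $\varepsilon>0$, the measure $(1+\varepsilon\phi)\,P_X\otimes P_X$ has marginals $P_X$, differs from the product, and satisfies (1.1) with $k=2d-1$. This gives the first bound. The second follows from Lemma 1.1.

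For the third bound assume $M_n<\infty$. For $\nu^n$-a.e. $\lambda$, the $d^n$ vectors $(\lambda_1+c_{j_1},\dots,\lambda_n+c_{j_n})$ lie in $\Omega_n$ and are distinct as unordered tuples. Their sums take at most $(n+1)^d$ values. ∎

### 3.2. Samples with equal sums

The next lemma is the key step. It says that, under exponential growth, two samples can have the same sum only through translations of their individual entries.

**Lemma 3.2.** *Assume $\gamma<\infty$. Then there is a countable subgroup $\Gamma\subset\mathbb R$ with the following property for every $m$. Let $L=(L_1,\dots,L_m)$, and let $L'$ be a conditionally independent copy of $L$ given $S_m$. Then, a.s., some rearrangement of $L'$ belongs to $L+\Gamma^m$.*

*Proof.* The case $m=1$ is trivial, so fix $m\ge2$. The conditional law of $L$ given $S_m$ has at most $m!M_m$ atoms. List them in lexicographic order, repeating the last one if necessary. This gives finitely many Borel maps $\tau:\mathbb R^m\to\mathbb R^m$ such that $L'$ is a.s. one of the vectors $\tau(L)$.

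The coordinates of $\tau(L)$ add up to $S_m$. The law of $\tau(L)$ is absolutely continuous with respect to $\sigma^m$, because a $\sigma^m$-null set a.s. contains no atom of the conditional law. Fix one of these maps.

*Step 1.* Let $\rho$ be a coordinate of $\tau$. Say that $\lambda\in\mathbb R^m$ is *tied to $l$* if $\rho(\lambda)$ is an atom of the law of

$$
\rho(L_1,\dots,L_{l-1},\lambda_l,L_{l+1},\dots,L_m).
$$

Call $\lambda$ *free* if it is tied to no $l$. We show that $p=\mathbb P(L\text{ is free})$ is zero.

For an $m$-tuple $a$ of distinct indices write $L_a=(L_{a_1},\dots,L_{a_m})$. If $a$ and $b$ share at most one index, then

$$
\mathbb P\big(L_a\text{ is free},\ \rho(L_a)=\rho(L_b)\big)=0. \tag{3.2}
$$

To see this, let $a_l$ be the shared index, or any index of $a$ if there is none, and condition on $L_b$ and $L_{a_l}$. If $\rho(L_b)$ is an atom of the conditional law of $\rho(L_a)$, the equality in (3.2) makes $L_a$ tied to $l$. Otherwise the equality has conditional probability zero.

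Suppose that $p>0$, and let $n=mr$ and $q=\lceil pr/2\rceil$. Given a permutation of $(L_1,\dots,L_n)$, cut it into $r$ consecutive $m$-tuples and apply $\tau$ to each. The resulting vector has sum $S_n$, and its law is absolutely continuous with respect to $\sigma^n$. So it lies in $\Omega_n$ a.s. Consequently the $n!$ permutations a.s. produce at most $\gamma^n$ unordered outputs.

Call a permutation *good* if at least $q$ of its $r$ tuples are free. By the law of large numbers, the expected proportion of good permutations tends to one as $r\to\infty$. For large $r$ we can therefore fix a realization in which at least $n!/2$ permutations are good, there are at most $\gamma^n$ outputs, and none of the null events (3.2) occurs.

In this realization, any two free tuples with the same value of $\rho$ share at least two indices. Hence at most $m^4n^{m-2}$ free tuples have a given value of $\rho$.

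We count the good permutations with a given unordered output. There are at most $2^r$ choices for the positions of $q$ free tuples. For each of these tuples, the value of $\rho$ is one of the $n$ entries of the output, which leaves at most $m^4n^{m-1}$ choices for the tuple. Each remaining tuple can be chosen in at most $n^m$ ways. Therefore

$$
n!/2\le\gamma^n\,2^r\,m^{4r}\,n^{n-q}.
$$

Since $n!\ge(n/e)^n$ and $q\ge pn/(2m)$, this fails for large $r$. Thus $p=0$.

*Step 2.* The atoms of a probability kernel can be enumerated by countably many Borel functions. Apply Step 1 to every coordinate of $\tau$. It follows that, up to a $\sigma^m$-null set, $\mathbb R^m$ is a countable union of Borel sets $B$ of positive measure on each of which

$$
\tau_j(\lambda)=\theta_j(\lambda_{l(j)}),\qquad j=1,\dots,m .
$$

The indices $l(j)$ and the Borel functions $\theta_j:\mathbb R\to\mathbb R$ depend on $B$. The random variables

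$$
Z_l=\sum_{j:\,l(j)=l}\theta_j(L_l)-L_l,\qquad l=1,\dots,m,
$$

are independent, and their sum vanishes a.s. on $\{L\in B\}$. Conditioning on all of them but one, we see that a.s. on this event each $Z_l$ equals an atom of its own law.

If some $l$ were not of the form $l(j)$, then $Z_l=-L_l$ would have no atoms. So $j\mapsto l(j)$ is a permutation. Moreover, a.s. on $\{L\in B\}$, the difference $\tau_j(L)-L_{l(j)}=Z_{l(j)}$ lies in a fixed countable set. Let $\Gamma$ be the group generated by these sets for all $j$, $B$, $\tau$ and $m$. ∎

### 3.3. The exact truncation level

We first put Theorem 2.1 in spectral form. The complexification of $\mathcal H^{\otimes n}$ consists of the functions

$$
f(\mathbf x)=\mathbb E\big[G(L)e^{i\mathbf x\cdot L}\big],\qquad G\in L^2(\sigma^n),\quad L=(L_1,\dots,L_n).
$$

By (3.1) they are real analytic on $\mathbb R^n$. Hence $G$ is determined by $f$ on $[0,1]^n$, and $G$ is symmetric exactly when $f$ is.

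For a partition $B_1,\dots,B_k$ of $\{1,\dots,n\}$, with empty blocks allowed, consider the subspace of vectors $\mathbf x$ which are constant on each block. If $f$ vanishes on its intersection with $[0,1]^n$, then $f$ vanishes on the whole subspace. By uniqueness of Fourier transforms, this means that

$$
\mathbb E[G(L)\mid S_{B_1},\dots,S_{B_k}]=0. \tag{3.3}
$$

Complex $f$ may be used in Theorem 2.1, since one can take real or imaginary parts. Therefore $\operatorname{ord}(X)\le k$ if and only if, for every $n$, the only symmetric $G$ satisfying (3.3) for all partitions is $G=0$.

For $k=1$ this says that every square-integrable symmetric function of $L$ is a function of $S_n$. So $\operatorname{ord}(X)=1$ if and only if $\gamma=1$.

Now assume $\gamma<\infty$. By Lemma 3.1, $d=d(\sigma)\le\gamma$ is finite. Take $\Gamma$ from Lemma 3.2 and positive summable weights $w_c$, and put

$$
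\bar\sigma=\sum_{c\in\Gamma}w_c\,\sigma*\delta_c,\qquad\Lambda=\{d\sigma/d\bar\sigma>0\},\qquad A_l=(L_l+\Gamma)\cap\Lambda .
$$

Almost surely, $A_l$ contains $L_l$ and has at most $d$ points. Otherwise, $\Gamma$ being countable, there would be distinct $c_0,\dots,c_d\in\Gamma$ and a set $E$ with $\sigma(E)>0$ such that $E+c_j\subset\Lambda$ for all $j$. Each $(\sigma|_E)*\delta_{c_j}$ would be carried by $\Lambda$ and absolutely continuous with respect to $\bar\sigma$, hence also with respect to $\sigma$. This contradicts the definition of $d$.

By Lemma 3.2, two conditionally independent copies of the unordered family $\{A_1,\dots,A_m\}$ given $S_m$ coincide a.s. This family is thus a function of $S_m$. More generally, for every finite index set $B$,

$$
\text{the unordered family }\{A_l:l\in B\}\text{ is a.s. a function of }S_B. \tag{3.4}
$$

In particular, $M_n\le d^n$.

It remains to show that $\operatorname{ord}(X)\le d$. Let $G$ be symmetric and satisfy (3.3) for all partitions with $k=d$. Take $\mathbf x\in\mathbb Q^d$ and a map $r:\{1,\dots,n\}\to\{1,\dots,d\}$, and let $B_j=r^{-1}(j)$. The variable

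$$
Z=G(L)\prod_{l=1}^ne^{ix_{r(l)}L_l}
$$

has conditional mean zero given $S_{B_1},\dots,S_{B_d}$. By (3.4), it also has conditional mean zero given the $d$ unordered families $\{A_l:l\in B_j\}$.

Since $Z$ is invariant under permutations within the blocks, so is $\mathbb E[Z\mid A_1,\dots,A_n]$. This conditional mean therefore depends only on those unordered families, and so it vanishes. Let $\mu$ denote the conditional law of $L$ given $A_1,\dots,A_n$. We have shown that, a.s.,

$$
\sum_{\lambda\in A_1\times\dots\times A_n}\mu(\{\lambda\})\,G(\lambda)\prod_{l=1}^ne^{ix_{r(l)}\lambda_l}=0\qquad\text{for all }r\text{ and all }\mathbf x\in\mathbb Q^d. \tag{3.5}
$$

For a set $A$ of $a\le d$ reals, $\det(e^{ix_j\lambda})_{j\le a,\,\lambda\in A}$ is a non-zero analytic function of $\mathbf x$. Given $A_1,\dots,A_n$, we can therefore choose $\mathbf x\in\mathbb Q^d$ such that $e^{ix_1\lambda},\dots,e^{ix_d\lambda}$ span all functions on each $A_l$. The products in (3.5) then span all functions on $A_1\times\dots\times A_n$. Hence $G(L)=0$ a.s., and $\operatorname{ord}(X)\le d$.

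Combining these bounds with Lemmas 1.1 and 3.1, we arrive at the main result of this section.

**Theorem 3.3.** *Let $X$ be centered stationary Gaussian and assume (3.1).*

1. *$\operatorname{ord}(X)=1$ if and only if $\gamma=1$, that is, if and only if the spectrum is simple.*
2. *If $\gamma<\infty$, then $\gamma$ is an integer, $\gamma^n(n+1)^{-\gamma}\le M_n\le\gamma^n$ for all $n$, and*

$$
\operatorname{ord}(X)=d(\sigma)=\gamma=\lim_{n\to\infty}M_n^{1/n},\qquad\kappa(P_X,P_X)=2\gamma .
$$

## 4. A study of examples

**Example 4.1 (The usual models).** Let $X$ be fractional Brownian motion with Hurst index $H\in(0,1)$. Its space $\mathcal H$ consists of the real functions of the form

$$
x\mapsto\int(e^{ix\lambda}-1)G(\lambda)|\lambda|^{-1-2H}d\lambda,\qquad G\in L^2(|\lambda|^{-1-2H}d\lambda).
$$

By Fourier inversion it contains $C_c^\infty(0,1)$. The symmetrized tensor product of $k+1$ non-zero such functions with disjoint supports is non-zero, and it vanishes whenever two coordinates coincide. So $\operatorname{ord}(X)=\infty$.

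By Theorem 2.3, for every $k$ there are two fractional Brownian motions, with any given Hurst indices, which determine each other and satisfy $T^{(k)}=0$. Since $\Delta_j\le1$, even their full distance covariance is at most $1/(k+1)!$. Suppose a test sees each path at no more than $k$ times, chosen independently of the paths. Whatever the sample size, it rejects with the same probability under this coupling as under independence.

The order is also infinite for every stationary Gaussian process whose spectral measure has a non-zero absolutely continuous part. Indeed, let $E$ be the set on which the density of that part is positive. For each $d$, the set $\bigcap_{j\le d}(E-j\varepsilon)$ has positive Lebesgue measure when $\varepsilon$ is small. Thus $d(\sigma)=\infty$, and Lemma 3.1 applies. This covers the covariance $e^{-(x-y)^2}$, so analytic paths alone do not allow truncation.

**Example 4.2 (Every truncation level occurs).** A compact set $E\subset\mathbb R$ is a *Kronecker set* if every continuous function of modulus one on $E$ is a uniform limit of characters $\lambda\mapsto e^{ix\lambda}$. Such sets are linearly independent over $\mathbb Q$, and some Cantor sets are Kronecker sets [16, Chapter 5]. Their use in constructing Gaussian systems is classical [1].

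Split a Kronecker Cantor set into four non-empty compact pieces $E_1,E_1',E_2,E_2'$, and fix $d\ge1$. For $j=1,2$ choose $\theta_j\in E_j'$ and let $\sigma_j$ be the law of $\epsilon(U+N\theta_j)$. Here $\epsilon$ is a fair sign, $U$ has an atomless law on $E_j$, $N$ is uniform on $\{0,\dots,d-1\}$, and the three are independent. Let $X$ and $Y$ have spectral measures $\sigma_1$ and $\sigma_2$.

By linear independence, the sum of $n$ iid variables with law $\sigma_j$ a.s. determines the unordered family of pairs $(\epsilon_l,U_l)$. Hence $M_n\le d^n$. Clearly $d(\sigma_j)\ge d$, so both processes have order $d$ by Theorem 3.3. We claim that

$$
\kappa(P_X,P_X)=2d,\qquad\kappa(P_X,P_Y)=d .
$$

Thus both bounds in Lemma 1.1 are attained.

Only $\kappa(P_X,P_Y)\le d$ needs proof. Take a coupling with $T^{(d)}=0$. The spectral measures have compact support, so the Taylor series of $X$ and $Y$ converge in every $L^p$, $p<\infty$, and extend them to stationary processes on $\mathbb R$. The mixed moments of $(X(\mathbf x),Y(\mathbf x))$ are analytic in $\mathbf x$, so they factorize for all $\mathbf x\in\mathbb R^d$. A law with Gaussian one-dimensional marginals is determined by its moments. Hence (1.1) holds on $\mathbb R^d$.

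Given $x,y$, the Kronecker property provides $z_n$ such that $e^{iz_n\lambda}$ tends uniformly to $e^{ix\lambda}$ on $E_1\cup E_1'$ and to $e^{iy\lambda}$ on $E_2\cup E_2'$. Then $X(z_n)\to X(x)$ and $Y(z_n)\to Y(y)$ in $L^2$. Doing this in each coordinate gives (1.2) with $k=l=d$, and independence follows as in Section 1.

For $d=1$ we obtain two ergodic stationary Gaussian laws with a notable property. Under any coupling, independence of the two variables $X(x)$ and $Y(x)$ for each $x\in[0,1]$ forces independence of the processes.

**Example 4.3 (The assumption $\gamma<\infty$ cannot be dropped).** We construct a process of order two with $\gamma=\infty$, by a category argument in the style of Kaufman [9].

Let $E_1=[1,2]$ and $E_2=[3,4]$. Consider the triples $(\nu_1,\nu_2,\nu_1*\nu_2)$, where $\nu_j$ is an absolutely continuous probability measure on $E_j$. Let $\mathcal M$ be their closure, taken in the weak topology for the first two entries and in $L^1(\mathbb R)$ for the third. This space is completely metrizable, and $\nu_1*\nu_2$ is absolutely continuous at each of its points.

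For a polynomial $\theta$ with rational coefficients and $m\ge1$, consider the points of $\mathcal M$ at which some $x\in\mathbb R$ satisfies

$$
\int|e^{ix\lambda}-e^{i\theta(\lambda)}|^2\nu_1(d\lambda)<\frac1m,\qquad\max_{0\le l\le m}\Big|\int\lambda^le^{ix\lambda}\nu_2(d\lambda)\Big|<\frac1m. \tag{4.1}
$$

They form an open set. To see that it is dense, start from absolutely continuous $\nu_1,\nu_2$. Replace $\nu_1$ by the normalization of $\Phi(x\lambda-\theta(\lambda))\,\nu_1(d\lambda)$, where $\Phi$ is the Fejér kernel of degree $2m$ with mean one, and let $x\to\infty$.

By the Riemann–Lebesgue lemma the new measure tends weakly to $\nu_1$, and the left-hand sides in (4.1) tend to $2/(2m+1)$ and $0$. The convolution converges in $L^1$, because $\|(e^{ix\cdot}v)*w\|_1\to0$ as $|x|\to\infty$ for all $v,w\in L^1$. This last fact follows by dominated convergence for continuous $v,w$ with compact support, and by approximation in general.

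By Baire's theorem, some pair $(\nu_1,\nu_2)$ lies in all these sets and in those with the indices exchanged. In $L^2(\nu_1)\oplus L^2(\nu_2)$, the vectors $(e^{i\theta},0)$ and $(0,e^{i\theta})$ are then weak limits of characters. In particular, neither measure has atoms. The functions $e^{i\theta}$ are $L^2$-dense among the functions of modulus one. For an atomless measure, the latter are weakly dense among the functions of modulus at most one.

Let $\sigma$ be the symmetrization of $(\nu_1+\nu_2)/2$. Up to scaling, $\mathcal H$ is the above direct sum regarded as a real Hilbert space, and $K_x$ corresponds to $e^{ix\cdot}$. Any polynomial $Q(h)=\langle f,h^{\otimes n}\rangle$ is weakly continuous on bounded sets. If it vanishes on $\Sigma_2$, it therefore vanishes at every pair of bounded functions, and so everywhere. Thus $\operatorname{ord}(X)\le2$.

On the event $\{L_1,L_3\in E_1,\ L_2,L_4\in E_2\}$, the pair $(L_1+L_2,L_3+L_4)$ has a density. Hence $M_4=\infty$. By Theorem 3.3(1), the order is exactly two.

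When $\gamma=\infty$, Theorem 2.1 still characterizes the order. The last example shows, however, that $\gamma$ no longer determines it, and we have no comparably explicit formula in that range. For instance, we do not know whether polynomial decay of the covariance forces infinite order. Our results also concern identification only: they give no rates for tests based on $T^{(k)}$.
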